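\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}_\rho}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\law}{\operatorname{law}}

\begin{document}

\title{A short proof of the limit theorems for estimated risk measures of collective risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lauer and Z\"ahle determined the asymptotics of two nonparametric estimators for the risk measure of a sum of $n$ i.i.d.\ insurance claims. Their proof rests on the nonuniform Berry--Esseen inequality, which they quote. We prove their two theorems, with the same assumptions and rates, without quoting any Berry--Esseen inequality. The bound that is needed is obtained for all moment orders $\lambda>2$ at once, from Taylor's formula and an induction from $n$ to $n+1$ that uses an explicit supersolution of the heat equation. A constant in the limit variance is corrected along the way.
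\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a collective of $n$ independent insurance risks with common claim distribution $\mu$, mean $m$ and variance $s^2$. If the total claim is priced by a law-invariant risk measure $\rho$ with risk functional $\cR$, each member pays $\frac1n\cR(\mu^{*n})$. Suppose that $\mu$ is known only through $u_n$ past claims, where $u_n$ is of order $n$. One may then replace $\mu^{*n}$ by a normal distribution with estimated parameters, as in Kr\"atschmer and Z\"ahle \cite{KZ}, or by the $n$-fold convolution of the empirical distribution. Lauer and Z\"ahle \cite[Theorems 2.2 and 2.3]{LZ} showed that in both cases the error in the premium is almost surely the error of the sample mean plus $o(n^{-1/2})$. They also gave rates for the error of the normal approximation.

The work behind these results lies in one estimate. If $F_n$ is the distribution function of a sum of $n$ i.i.d.\ standardized random variables with a finite moment of order $\lambda>2$, and $\Phi$ is the standard normal distribution function, then
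\begin{equation}\label{eq:intro}
    \sup_{y\in\R}\,(1+|y|^\lambda)\,|F_n(\sqrt n\,y)-\Phi(y)|\,=\,\cO(n^{-\gamma}),
    \qquad \gamma:=\min\{\lambda-2,1\}/2.
\end{equation}
In \cite{LZ} this is taken from Nagaev \cite{Nagaev} and Bikelis \cite{Bikelis} for $\lambda\le3$, and from Petrov's book \cite{Petrov} for $\lambda>3$. It cannot be bypassed, because the theorems of \cite{LZ} contain (\ref{eq:intro}) as a special case; see Section \ref{sec:necessary}. So a simpler proof of these theorems has to include a simpler proof of (\ref{eq:intro}).

The known proofs of such bounds need a good deal of preparation. Nagaev's method combines truncation, an exponential change of measure, a large deviation bound and the uniform Berry--Esseen theorem; see the account in \cite{Pinelis1}. The short proofs of Pinelis \cite{Pinelis1,Pinelis2} treat $\lambda=3$. They use the uniform theorem, Rosenthal's inequality, smoothing inequalities of Prawitz type and estimates for derivatives of characteristic functions. Chen and Shao \cite{CS} use Stein's method with truncation and concentration inequalities. Another route is Bergstr\"om's method of compositions, as in Ul'yanov \cite{Ulyanov}. With it Jirak \cite{Jirak} recently obtained (\ref{eq:intro}) for all $\lambda>2$, even for dependent summands, by way of a Wasserstein bound, a uniform bound and a Fuk--Nagaev inequality. The usual proofs of the uniform theorem itself begin with a smoothing inequality; see \cite{Vershynin}.

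The proof in this article needs no smoothing inequality, truncation, characteristic functions, Stein equation or prior uniform bound. Write $F_{n+1}=TF_n$, where $T$ is convolution with the law of one summand. Since $T$ preserves order, an inequality $|F_n-V_n|\le B_n$ passes from $n$ to $n+1$ as soon as
\begin{equation}\label{eq:idea}
    |TV_n-V_{n+1}|\,\le\,B_{n+1}-TB_n.
\end{equation}
We write down functions $V_n$ and $B_n$ explicitly, in (\ref{eq:V}) and (\ref{eq:B}), and check (\ref{eq:idea}), up to a constant factor, by Taylor's formula. Markov's inequality starts the induction, and (\ref{eq:intro}) follows.

Three of the ideas involved are classical. Expanding one summand at a time is due to Lindeberg \cite{Lindeberg}. Comparison with upper and lower functions for the heat equation is the method of Petrovsky and Kolmogorov, by which Khinchin \cite{Khinchin} proves the Central Limit Theorem; see \cite{ABBL} for a recent quantitative argument based on the heat equation. The function $V_n$ consists of the first two terms of Bergstr\"om's expansion \cite{Bergstrom}. What appears to be new is the upper function $B_n$, which together with $V_n$ makes the comparison yield both the rate and the weight in (\ref{eq:intro}). The passage from (\ref{eq:intro}) to risk measures follows \cite{KZ,LZ}. Unlike the classical inequalities, our bound does not assert that its constant is linear in the moments. The constant is uniform over laws with bounded $\lambda$th moment, and this is all that the two theorems require.

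Section \ref{sec:results} states the theorems. Section \ref{sec:illustration} gives two examples which explain their form and are not used later. Section \ref{sec:proofs} contains the proofs.

\section{Results}\label{sec:results}

We work in the setting of \cite{LZ}. Let $\cX$ be a vector space of real random variables on an atomless probability space, containing the constants, and let $\cM(\cX)$ be the set of their laws. Let $\rho:\cX\to\R$ be {\em law-invariant}, so that $\cR(\law\{X\}):=\rho(X)$ defines a functional on $\cM(\cX)$. The map $\rho$ is {\em cash additive and positively homogeneous} if
\begin{equation}\label{eq:affine}
    \rho(a+bX)\,=\,a+b\,\rho(X)\qquad\mbox{for all }X\in\cX,\ a\in\R,\ b\ge0.
\end{equation}
For probability measures $\mu_1,\mu_2$ on $\R$ with distribution functions $F_{\mu_1},F_{\mu_2}$ put
$$
    d_\lambda(\mu_1,\mu_2)\,:=\,\sup_{x\in\R}\,(1+|x|^\lambda)\,|F_{\mu_1}(x)-F_{\mu_2}(x)|.
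$$
Let $\cM_1^\lambda$ be the set of laws at finite $d_\lambda$-distance from the Dirac measure $\delta_0$. By Markov's inequality it contains every law with a finite $\lambda$th absolute moment. We write $\cN_{a,v}$ for the normal law with mean $a$ and variance $v$, where $\cN_{a,0}:=\delta_a$.

The observations $Y_1,Y_2,\ldots$ are i.i.d.\ real random variables on $(\Omega,\mathcal F,\pr)$ with law $\mu$, mean $m$ and standard deviation $s$. Let $\widehat\mu_u:=\frac1u\sum_{i=1}^u\delta_{Y_i}$, and let $\widehat m_u$ and $\widehat s_u$ be the mean and the standard deviation of $\widehat\mu_u$. The sample sizes $u_n$ are positive integers.

\begin{assumption}\label{ass}
There are $\lambda>2$ and $\beta>0$ with the following properties.
\begin{itemize}
    \item[(a)] $\ex[|Y_1|^\lambda]<\infty$.
    \item[(b)] $u_n/n\to c\in(0,\infty)$.
    \item[(c)] $\rho$ satisfies (\ref{eq:affine}), and $\cM_1^\lambda\subset\cM(\cX)$.
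    \item[(d)] Whenever $(\fm_n)\subset\cM_1^\lambda$ and $d_\lambda(\fm_n,\cN_{0,1})\to0$, there is a $C>0$ with
    $$
        |\cR(\fm_n)-\cR(\cN_{0,1})|\,\le\,C\,d_\lambda(\fm_n,\cN_{0,1})^\beta\qquad\mbox{for all }n.
    $$
\end{itemize}
\end{assumption}

We abbreviate the individual premium, its normal approximation and their estimators by
\begin{align*}
    p_n&:=\tfrac1n\cR(\mu^{*n}), & q_n&:=\tfrac1n\cR(\cN_{nm,\,ns^2}),\\
    \widehat p_n&:=\tfrac1n\cR(\widehat\mu_{u_n}^{\,*n}), & \widehat q_n&:=\tfrac1n\cR(\cN_{n\widehat m_{u_n},\,n\widehat s_{u_n}^2}).
\end{align*}
Throughout, $\gamma:=\min\{\lambda-2,1\}/2\in(0,1/2]$.

\begin{theorem}[Estimated normal approximation]\label{thm:normal}
Under Assumption \ref{ass}, as $n\to\infty$,
\begin{itemize}
    \item[(i)] $\widehat q_n-q_n=(\widehat m_{u_n}-m)+o(n^{-1/2})$ almost surely,
    \item[(ii)] $q_n-p_n=\cO(n^{-1/2-\gamma\beta})$,
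    \item[(iii)] $\widehat q_n-p_n=(\widehat m_{u_n}-m)+o(n^{-1/2})$ almost surely,
    \item[(iv)] $n^r(\widehat q_n-p_n)\to0$ almost surely for each $r<1/2$,
    \item[(v)] $\law\{\sqrt n\,(\widehat q_n-p_n)\}\to\cN_{0,\,s^2/c}$ weakly.
\end{itemize}
\end{theorem}

\begin{theorem}[Empirical plug-in estimator]\label{thm:plugin}
Let Assumption \ref{ass} hold and let each $\widehat p_n$ be measurable. Then, as $n\to\infty$,
\begin{itemize}
    \item[(i)] $\widehat q_n-\widehat p_n=\cO(n^{-1/2-\gamma\beta})$ almost surely,
    \item[(ii)] $\widehat p_n-p_n=(\widehat m_{u_n}-m)+o(n^{-1/2})$ almost surely,
    \item[(iii)] $n^r(\widehat p_n-p_n)\to0$ almost surely for each $r<1/2$,
    \item[(iv)] $\law\{\sqrt n\,(\widehat p_n-p_n)\}\to\cN_{0,\,s^2/c}$ weakly.
\end{itemize}
\end{theorem}

As in \cite{LZ}, the constant in part (i) of Theorem \ref{thm:plugin} may depend on $\omega$.

\begin{remark}\label{rem:variance}
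In \cite{LZ} the two weak limits are stated as $\cN_{0,s^2}$. This is correct for $c=1$, and for every $c$ if $\sqrt n$ is replaced by $\sqrt{u_n}$. Section \ref{sec:mean} shows that the factor $1/c$ is needed otherwise.\hfill$\Diamond$
\end{remark}

\begin{remark}\label{rem:beta}
The theorems in \cite{LZ} refer to a fixed $\beta$, whereas the wording of condition (d) there lets $\beta$ depend on the sequence $(\fm_n)$. No generality is gained by this, since a common $\beta$ then exists; see Section \ref{sec:beta}.\hfill$\Diamond$
\end{remark}

\section{Illustration of Assumption \ref{ass}}\label{sec:illustration}

Conditions (c)--(d) are verified in \cite[Section 3]{LZ} for the Value at Risk, the Average Value at Risk and other coherent risk measures. The two examples below justify claims made above.

\subsection{The mean}\label{sec:mean}

Let $\rho=\ex$ on $\cX=L^1$. Since $\cR(\fm)-\cR(\cN_{0,1})=\int(\Phi-F_\fm)\,dx$, conditions (c)--(d) hold with $\beta=1$. Here $p_n=m$ and $\widehat p_n=\widehat q_n=\widehat m_{u_n}$. For $\mu=\cN_{m,s^2}$ the law of $\sqrt n\,(\widehat m_{u_n}-m)$ is exactly $\cN_{0,\,s^2n/u_n}$, so the limit variance is $s^2/c$.

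\subsection{A loading for non-normality}\label{sec:necessary}

Let $\cX$ be the space of all $X$ with $\sup_{x>0}x^\lambda\pr[|X|>x]<\infty$. Then $\cX\subset L^2$ and $\cM(\cX)=\cM_1^\lambda$. If $X\in\cX$ has mean $a$ and standard deviation $\sigma$, set
$$
    \rho(X)\,:=\,a+\sigma\,d_\lambda\big(\law\{(X-a)/\sigma\},\cN_{0,1}\big),
$$
with $\rho(X):=a$ if $\sigma=0$. Condition (c) is clear, and $\cR(\cN_{0,1})=0$. Let $X$ have law $\fm$, and put $\varepsilon:=d_\lambda(\fm,\cN_{0,1})$. Since $\lambda>2$, both $a=\int(\Phi-F_\fm)\,dx$ and $\ex[X^2]-1=\int2x\,(\Phi-F_\fm)\,dx$ are $\cO(\varepsilon)$. For small $\varepsilon$ we therefore have $\sigma=1+\cO(\varepsilon)$ and, uniformly in $x$,
$$
    |F_\fm(a+\sigma x)-\Phi(x)|\,\le\,\frac{\varepsilon}{1+|a+\sigma x|^\lambda}+|\Phi(a+\sigma x)-\Phi(x)|\,=\,\frac{\cO(\varepsilon)}{1+|x|^\lambda}.
$$
Thus $\cR(\fm)=\cO(\varepsilon)$, and (d) holds with $\beta=1$. For this $\rho$ and standardized $\mu$, the left-hand side of (\ref{eq:intro}) equals $\sqrt n\,(p_n-q_n)$. So in this case part (ii) of Theorem \ref{thm:normal} is precisely (\ref{eq:intro}).

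\section{Proofs}\label{sec:proofs}

Both theorems will be deduced from the following version of (\ref{eq:intro}).

\begin{theorem}\label{thm:BE}
Let $\lambda>2$ and $M<\infty$. Let $X_1,X_2,\ldots$ be i.i.d.\ with $\ex[X_1]=0$, $\ex[X_1^2]=1$ and $\ex[|X_1|^\lambda]\le M$, and put $S_n:=X_1+\cdots+X_n$. Then
$$
    d_\lambda\big(\law\{S_n/\sqrt n\},\cN_{0,1}\big)\,\le\,C\,n^{-\gamma}\qquad\mbox{for all }n\in\N,
$$
where $C$ depends only on $\lambda$ and $M$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:BE}}

In this subsection all constants depend only on $\lambda$ and $M$, and $\cO(h)$ denotes a function whose modulus is everywhere at most a constant times $h$. Let $Z$ be standard normal with density $\varphi=\Phi'$. After enlarging $M$ we may assume $\ex[|Z|^\lambda]\le M$. Put $\psi(y):=(1+y^2)^{-\lambda/2}$ and, for $t\ge1$,
$$
    \Phi_t(x):=\Phi(x/\sqrt t),\qquad \varphi_t(x):=\varphi(x/\sqrt t),\qquad \psi_t(x):=\psi(x/\sqrt t).
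$$
Note that $\psi_t$ is nondecreasing in $t$, that $\psi_{2t}\le2^{\lambda/2}\psi_t$, and that for each fixed $i\ge0$
\begin{equation}\label{eq:derivatives}
    |\varphi^{(i)}(y)|+|\psi^{(i)}(y)|\,=\,\cO\big((1+|y|)^{-i}\,\psi(y)\big).
\end{equation}
For bounded Borel functions $f$ define
$$
    Tf(x):=\ex[f(x-X_1)],\qquad Gf(x):=\ex[f(x-Z)],\qquad D:=T-G.
$$
These operators commute with each other and, on functions with bounded derivatives, with differentiation. With $F_n(x):=\pr[S_n\le x]$ we have $TF_n=F_{n+1}$ and $G\Phi_n=\Phi_{n+1}$.

\begin{lemma}\label{lem:taylor}
Let $n\in\N$ and $K>0$, and let $f\in C^3(\R)$ satisfy $|f^{(i)}|\le Kn^{-i/2}\psi_n$ for $i=1,2,3$. Then $Tf-f-\frac12f''$ and $Df$ are both $\cO(Kn^{-1-\gamma}\psi_n)$.
\end{lemma}

\begin{proof}
The first three derivatives of $g(y):=f(\sqrt n\,y)/K$ are bounded in modulus by $\psi$. Put
$$
    \Delta(y,z)\,:=\,g(y-z)-g(y)+zg'(y)-\tfrac12z^2g''(y).
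$$
If $|z|\le\max\{1,|y|/2\}$, then $\psi\le5^{\lambda/2}\psi(y)$ between $y$ and $y-z$. Taylor's formula, with remainders of second and of third order, gives $\Delta(y,z)=\cO(\min\{z^2,|z|^3\}\,\psi(y))$. If $|z|>\max\{1,|y|/2\}$, then $1+y^2\le5z^2$, and hence
$$
    |\Delta(y,z)|\,\le\,\int_\R\psi(v)\,dv+2z^2\psi(y)\,=\,\cO\big(|z|^\lambda\psi(y)\big).
$$
In both cases $\Delta(y,z)=\cO((|z|^{2+2\gamma}+|z|^\lambda)\,\psi(y))$. As $X_1$ is standardized and $2+2\gamma\le\lambda$,
$$
    Tf(x)-f(x)-\tfrac12f''(x)\,=\,K\,\ex\Big[\Delta\Big(\frac{x}{\sqrt n},\frac{X_1}{\sqrt n}\Big)\Big]\,=\,\cO\big(Kn^{-1-\gamma}\psi_n(x)\big).
$$
The same holds for $G$, and subtraction gives the bound for $Df$.
\end{proof}

\noindent{\em Step 1: An approximate solution.} For $n\ge2$ let
\begin{equation}\label{eq:V}
    V_n\,:=\,\Phi_n+nD\Phi_{n-1}.
\end{equation}
Applying $T=G+D$ gives
$$
    TV_n\,=\,\Phi_{n+1}+nD\Phi_n+D\Phi_n+nD^2\Phi_{n-1}\,=\,V_{n+1}+nD^2\Phi_{n-1}.
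$$
By (\ref{eq:derivatives}), Lemma \ref{lem:taylor} applies to $f=\Phi_n^{(j)}$ with $K=\cO(n^{-j/2})$, for $j=0,1,2,3$ and $n\ge1$. Thus $(D\Phi_n)^{(j)}=\cO(n^{-1-\gamma-j/2}\psi_n)$. So the lemma also applies to $f=D\Phi_n$ with $K=\cO(n^{-1-\gamma})$, and $D^2\Phi_n=\cO(n^{-2-2\gamma}\psi_n)$. It follows that, for $n\ge2$,
\begin{equation}\label{eq:Vbounds}
    V_n-\Phi_n\,=\,\cO(n^{-\gamma}\psi_n),\qquad TV_n-V_{n+1}\,=\,\cO(n^{-1-2\gamma}\psi_n).
\end{equation}

\medskip
\noindent{\em Step 2: A supersolution.} Let $\eta:=\gamma/3\in(0,1/6]$ and, for $t\ge1$,
\begin{equation}\label{eq:B}
    B_t\,:=\,(t^{-3\eta}-t^{-4\eta})\,\varphi_t+t^{-5\eta}\,\psi_t.
\end{equation}
Clearly $t^{-5\eta}\psi_t\le B_t=\cO(t^{-\gamma}\psi_t)$. We claim that there is an integer $k=k(\lambda,M)\ge2$ with
\begin{equation}\label{eq:super}
    B_{n+1}-TB_n\,\ge\,n^{-1-2\gamma}\psi_n\qquad\mbox{for all }n\ge k.
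\end{equation}
The term with $\psi_t$ will provide the gain in the tails, and the term with $\varphi_t$ will make up for its loss near the origin.

Let $H:=\partial_t-\frac12\partial_x^2$ be the heat operator. For $f\in\{\varphi,\psi\}$ and $y=x/\sqrt t$,
$$
    H\big(t^{-a}f(x/\sqrt t)\big)\,=\,t^{-1-a}\,\big[-af(y)-\tfrac12yf'(y)-\tfrac12f''(y)\big].
$$
For $f=\varphi$ the bracket equals $(\frac12-a)\varphi(y)$. For $f=\psi$ and $a=5\eta$, the bracket divided by $\psi(y)$ tends to $\frac\lambda2-5\eta>\frac16$ as $|y|\to\infty$. This bracket is therefore at least $\frac16\psi(y)$ outside a compact interval, and so it is at least $\frac16\psi(y)-L\varphi(y)$ everywhere, for some constant $L$. Since $3\eta\le\frac12$, we have $(\frac12-3\eta)t^{-3\eta}-(\frac12-4\eta)t^{-4\eta}\ge\eta t^{-4\eta}$. Hence, once $t^\eta\ge L/\eta$,
\begin{equation}\label{eq:heat}
    t\,HB_t\,\ge\,(\eta t^{-4\eta}-Lt^{-5\eta})\,\varphi_t+\tfrac16t^{-5\eta}\psi_t\,\ge\,\tfrac16t^{-5\eta}\psi_t.
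\end{equation}

We now pass to discrete time. The derivative $\partial_t^2(t^{-a}f(x/\sqrt t))$ is $t^{-2-a}$ times a fixed linear combination of $f(y)$, $yf'(y)$ and $y^2f''(y)$. So $\partial_t^2B_t=\cO(t^{-2-\gamma}\psi_t)$ by (\ref{eq:derivatives}). Also by (\ref{eq:derivatives}), Lemma \ref{lem:taylor} applies to $B_n$ with $K=\cO(n^{-\gamma})$. Thus
$$
    B_{n+1}=B_n+\partial_tB_t|_{t=n}+\cO(n^{-2-\gamma}\psi_n),\qquad
    TB_n=B_n+\tfrac12B_n''+\cO(n^{-1-2\gamma}\psi_n).
$$
Subtract, and use (\ref{eq:heat}) and $5\eta=2\gamma-\eta$. With a constant $C$ we obtain
$$
    B_{n+1}-TB_n\,\ge\,\big(\tfrac16n^\eta-C\big)\,n^{-1-2\gamma}\psi_n\qquad\mbox{whenever }n^\eta\ge L/\eta,
$$
which proves (\ref{eq:super}).

\medskip
\noindent{\em Step 3: Induction.} By Markov's inequality, every random variable $W$ satisfies
$$
    \big|\pr[W\le y]-\mathbf 1_{\{y\ge0\}}\big|\,\le\,\pr[|W|\ge|y|]\,\le\,\psi(y)\,\ex\big[(1+W^2)^{\lambda/2}\big].
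$$
Apply this to $Z$ and to $S_n/\sqrt n$, whose $\lambda$th absolute moment is at most $n^{\lambda/2}M$ by the triangle inequality in $L^\lambda$. As $k$ is a constant, we get
\begin{equation}\label{eq:start}
    F_n-\Phi_n\,=\,\cO(n^{-\gamma}\psi_n)
\end{equation}
for $n\le k$. By this, (\ref{eq:Vbounds}) and $B_k\ge k^{-5\eta}\psi_k$, there is a constant $A$ such that $|F_k-V_k|\le AB_k$ and $|TV_n-V_{n+1}|\le An^{-1-2\gamma}\psi_n$ for all $n\ge k$. If $|F_n-V_n|\le AB_n$ for some $n\ge k$, then (\ref{eq:super}) gives
\begin{align*}
    |F_{n+1}-V_{n+1}|\,&\le\,T|F_n-V_n|+|TV_n-V_{n+1}|\\
    &\le\,A\,\big(TB_n+n^{-1-2\gamma}\psi_n\big)\,\le\,AB_{n+1}.
\end{align*}
Hence $|F_n-V_n|\le AB_n=\cO(n^{-\gamma}\psi_n)$ for all $n\ge k$. In view of (\ref{eq:Vbounds}), the estimate (\ref{eq:start}) holds for all $n$. Since $(1+|y|^\lambda)\psi(y)\le1$, this is the assertion.\qed

\subsection{Proof of Theorem \ref{thm:normal}}\label{sec:proofnormal}

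If $s=0$, then almost surely $\widehat m_{u_n}=m$ and $p_n=q_n=\widehat p_n=\widehat q_n$ for all $n$, and both Theorems \ref{thm:normal} and \ref{thm:plugin} are trivial. From now on let $s>0$.

(i): By (c), we have $\widehat q_n=\widehat m_{u_n}+n^{-1/2}\,\widehat s_{u_n}\cR(\cN_{0,1})$ and $q_n=m+n^{-1/2}s\,\cR(\cN_{0,1})$. In particular $\widehat q_n$ is measurable. The claim follows because $\widehat s_{u_n}\to s$ almost surely, by the strong law of large numbers.

(ii): We prove a little more. Let $\nu_n$ be laws with means $a_n$ and standard deviations $\sigma_n$ such that
\begin{equation}\label{eq:nu}
    \sigma_n\to s\qquad\mbox{and}\qquad M_0:=\sup_n\int|x|^\lambda\,\nu_n(dx)<\infty.
\end{equation}
For large $n$ we have $\sigma_n\ge s/2$, so the standardization of $\nu_n$ has $\lambda$th absolute moment at most $(4/s)^\lambda M_0$. By Theorem \ref{thm:BE}, the standardization $\fm_n\in\cM_1^\lambda$ of $\nu_n^{*n}$ satisfies $d_\lambda(\fm_n,\cN_{0,1})=\cO(n^{-\gamma})$. Conditions (c) and (d) now give
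\begin{equation}\label{eq:transfer}
    \frac{\cR(\cN_{na_n,\,n\sigma_n^2})-\cR(\nu_n^{*n})}{n}\,=\,\frac{\sigma_n}{\sqrt n}\,\big(\cR(\cN_{0,1})-\cR(\fm_n)\big)\,=\,\cO(n^{-1/2-\gamma\beta}).
\end{equation}
Assertion (ii) is the case $\nu_n=\mu$.

(iii): Add (i) and (ii).

(iv): The Marcinkiewicz--Zygmund strong law \cite[Section 5.2]{CT} states that $u^{1-1/p}(\widehat m_u-m)\to0$ almost surely if $1\le p<2$ and $\ex[|Y_1|^p]<\infty$. Choose such a $p$ with $1-1/p\ge r$, and use (b) and (iii).

(v): By the Central Limit Theorem, the law of $\sqrt{u_n}\,(\widehat m_{u_n}-m)$ tends weakly to $\cN_{0,s^2}$. Since $n/u_n\to1/c$, the claim follows from (iii) and Slutsky's lemma.\qed

\subsection{Proof of Theorem \ref{thm:plugin}}

(i): By (a) and the strong law of large numbers, the laws $\nu_n=\widehat\mu_{u_n}(\omega)$ satisfy (\ref{eq:nu}) for almost every $\omega$. For each such $\omega$ the claim is (\ref{eq:transfer}).

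(ii): Subtract (i) from part (iii) of Theorem \ref{thm:normal}.

(iii)--(iv): Combine (ii) with the two limit theorems for $\widehat m_{u_n}$ recalled at the end of Section \ref{sec:proofnormal}.\qed

\subsection{Proof of Remark \ref{rem:beta}}\label{sec:beta}

Assume (d) with $\beta$ depending on the sequence, and write $\varepsilon(\fm):=d_\lambda(\fm,\cN_{0,1})$. We claim that there is a $j\in\N$ such that $|\cR(\fm)-\cR(\cN_{0,1})|\le j\,\varepsilon(\fm)^{1/j}$ whenever $\varepsilon(\fm)\le1/j$. If not, pick a counterexample $\fm_j$ for each $j$. Then $\varepsilon(\fm_j)\to0$, so there are $C,\beta>0$ with $j\,\varepsilon(\fm_j)^{1/j}<C\,\varepsilon(\fm_j)^\beta$ for all $j$. As $\varepsilon(\fm_j)\le1$, this fails for $j\ge\max\{C,1/\beta\}$, and the claim follows. Any sequence as in (d) has only finitely many terms with $\varepsilon(\fm_n)>1/j$, so (d) holds with the common exponent $1/j$.\qed

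\end{document}
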